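# SHORT PROOFS OF THE HOEFFDING REMAINDER BOUND AND THE ONE-TERM EDGEWORTH EXPANSION FOR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

We give short proofs of both theorems of Bloznelis and Götze (2001) on symmetric statistics of a sample of size $n$ drawn without replacement from $N$ units. The first bounds the remainder of Hoeffding's decomposition by iterated differences. The second gives a one-term Edgeworth expansion for statistics with variance bounded away from zero, under moment conditions on the first kernels and on the differences. With $n_*=\min\{n,N-n\}$, its error is $o(n_*^{-1/2})$ if the linear part is asymptotically nonlattice, and $O(n_*^{-1})$ under a Cramér condition and stronger moment conditions. Both proofs rest on interchanging sampled and unsampled units.

*AMS 2000 subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Hoeffding decomposition, sampling without replacement, Edgeworth expansion, Poincaré inequality, exchangeable pair.

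## 1. Introduction

The decomposition of Hoeffding (1948) was adapted to finite population $U$-statistics by Zhao and Chen (1990). Bloznelis and Götze (2001) treated arbitrary symmetric statistics. They bounded the remainder of the decomposition and obtained a one-term Edgeworth expansion, following earlier expansions for sample sums [Robinson (1978)] and $U$-statistics [Kokic and Weber (1990), Bloznelis and Götze (2000)]. Their remainder bound comes from exact covariance recursions for the kernels and their differences. The substance of their expansion is proved in two separate papers, of 16 and 28 pages [Bloznelis and Götze (1999, 2002)]. We know of no other proof of the expansion in this generality.

Here both theorems are proved in full. Beyond textbook facts, the only result quoted is Esseen's smoothing inequality. The remainder bound follows by iterating one martingale estimate, and the same estimate supplies the moment bounds needed for the expansion. For the expansion we pair each sampled unit with an unsampled one. Given the pairs, the sample is a sequence of independent signs. One inequality for polynomials in these signs, Lemma 3, then serves at all frequencies, and the leading terms come from a linear differential equation. No covariance recursions, truncation of kernels, or integral representation of Erdős and Rényi (1959) are needed.

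Several of the devices are borrowed. The martingale estimate is the known Poincaré inequality for a slice of the cube; see Lee and Yau (1998) for the martingale method, and Filmus (2014) and Filmus and Mossel (2015) for the spectral approach. Higher order inequalities for independent observations appear in Bobkov, Götze and Sambale (2017) and Bousquet and Houdré (2019). Linearizing in a block of observations whose size depends on the frequency is classical [Callaert, Janssen and Veraverbeke (1980), Bickel, Götze and van Zwet (1986)]; for a recent use, see Jing, Liu, Wang and Zhou (2026). Smoothing with a data-dependent cutoff is due to Bentkus, Götze and van Zwet (1997), who built on Prawitz (1972). Random pairing is a standard symmetrization, and related estimates on cubes and slices occur in Sah and Sawhney (2020). The differential equation combines the methods of Stein (1986) and Tikhomirov (1980).

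Section 2 describes the decomposition and states the remainder bound. Section 3 states the expansion and reduces it to three estimates. The remainder bound and these estimates are proved in the Appendix.

## 2. Hoeffding's decomposition

Let $(X_1,\dots,X_N)$ be a uniformly random ordering of a population $\mathscr X$ of $N$ labelled units. Fix $1\le n<N$ and put $S=\{X_1,\dots,X_n\}$, $X_j'=X_{n+j}$ and $X_I=(X_j)_{j\in I}$. A *symmetric statistic* $T$ is a real function of $S$. Its Hoeffding decomposition is

$$T=\mathbf ET+U_1+\dots+U_n,\qquad U_k=\sum_{A\subset S,\ |A|=k}g_k(A),\tag{2.1}$$

where the kernel $g_k$, a function on the $k$-subsets of $\mathscr X$, satisfies

$$\mathbf E(g_k(X_I)\mid X_J)=0\quad\text{for } I,J\subset\{1,\dots,n\},\ |J|<|I|=k.\tag{2.2}$$

We need the following known facts.

**PROPOSITION 1.** *Condition* (2.2) *is equivalent to*

$$\sum_{A\supset B,\ |A|=k}g_k(A)=0\quad\text{for all } B\subset\mathscr X,\ |B|<k.\tag{2.3}$$

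*The decomposition* (2.1) *exists, and* $U_k=(-1)^k\sum_{A\subset\mathscr X\setminus S,\,|A|=k}g_k(A)$.

PROOF. Taking $J\subset I$ in (2.2) gives (2.3). Conversely, (2.3) makes $g_k$ orthogonal to all polynomials of degree less than $k$ in the indicators $\mathbb I\{x\in A\}$. Given $X_J$, the probability that $\{X_j:j\in I\}=A$ is such a polynomial, being proportional to $\prod_{j\in J\cap I}\mathbb I\{X_j\in A\}\prod_{j\in J\setminus I}(1-\mathbb I\{X_j\in A\})$. This gives (2.2). For the last formula, expand $\mathbb I\{A\subset S\}=\prod_{x\in A}(1-\mathbb I\{x\notin S\})$ and use (2.3).

By orthogonal projection, any kernel of degree $k$ is a kernel satisfying (2.3) plus a linear combination of the functions $\mathbb I\{B\subset A\}$, $|B|<k$. Summing such a function over the $k$-subsets $A$ of $S$ gives a multiple of $\mathbb I\{B\subset S\}$, a $U$-statistic of lower degree. Since $T$ is a $U$-statistic of degree $n$, descending induction yields (2.1). $\square$

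If $Y$ is a function of the ordering, let $Y^{l,k}$ be its value after $X_l$ and $X_k$ are interchanged. For $1\le j\le n_*$ define

$$D^jY=Y-Y^{j,n+j},\qquad \mathbb D_j=D^j\cdots D^1,\qquad \delta_j=n_*^{2(j-1)}\,\mathbf E(\mathbb D_jT)^2 .$$

The operators $D^j$ commute and are self-adjoint. We set $\mathbb D_0Y=Y$, $\mathbb D_{n_*+1}=0$ and $\delta_{n_*+1}=0$.

**THEOREM 1** [Bloznelis and Götze (2001)]. *For $1\le k\le n_*$, the remainder $R_k=T-\mathbf ET-U_1-\dots-U_k$ satisfies*

$$\mathbf ER_k^2\le n_*^{-(k-1)}\delta_{k+1}.$$

The proof opens the Appendix.

## 3. Asymptotic expansions

Consider a sequence of populations and statistics along which $n_*\to\infty$. Put $p=n/N$, $q=1-p$ and $\tau^2=Npq$, so that $n_*/2\le\tau^2\le n_*$. Let $\tilde\sigma^2=\mathbf{Var}\,T$, $\sigma_1^2=\mathbf Eg_1^2(X_1)$ and

$$\alpha=\sigma_1^{-3}\mathbf Eg_1^3(X_1),\qquad \kappa=\sigma_1^{-3}\tau^2\,\mathbf Eg_2(X_1,X_2)g_1(X_1)g_1(X_2).$$

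With $\Phi$ the standard normal distribution function, the expansion and its Fourier–Stieltjes transform are

$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\Phi^{(3)}(x),\qquad \widehat G(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha+3\kappa}{6\tau}(it)^3\Big).$$

We shall bound

$$\Delta=\sup_x|\mathbf P\{T-\mathbf ET\le x\tilde\sigma\}-G(x)|,\qquad \Delta_1=\sup_x|\mathbf P\{T-\mathbf ET\le x\sigma_1\tau\}-G(x)|.$$

The hypotheses involve the moments

$$\beta_s=\mathbf E|n_*^{1/2}g_1(X_1)|^s,\quad \gamma_s=\mathbf E|n_*^{3/2}g_2(X_1,X_2)|^s,\quad \zeta_s=\mathbf E|n_*^{5/2}g_3(X_1,X_2,X_3)|^s$$

and the function $\varphi(s)=\mathbf E\exp\{isg_1(X_1)/\sigma_1\}$. The nonlattice and Cramér conditions are, respectively,

$$\limsup\ \sup_{\varepsilon<|s|<B}|\varphi(s)|<1\quad\text{for all }0<\varepsilon<B,\tag{3.1}$$

$$\limsup\ \sup_{\varepsilon<|s|<\tau}|\varphi(s)|<1\quad\text{for all }\varepsilon>0.\tag{3.2}$$

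Bloznelis and Götze (2001) print $\liminf$ here, which has to be read as $\limsup$. A lower limit restricts only a subsequence, and the other members could be lattice sums with atoms of order $n_*^{-1/2}$.

**THEOREM 2** [Bloznelis and Götze (2001)]. *Let $\tilde\sigma$ be bounded away from zero.*

(i) *If* (3.1) *holds, $\delta_3=o(n_*^{-1/2})$, and $\gamma_2$ and $\beta_{3+\delta}$ are bounded for some $\delta>0$, then $\Delta$ and $\Delta_1$ are $o(n_*^{-1/2})$.*

(ii) *If* (3.2) *holds, $\delta_4=O(n_*^{-1})$, and $\beta_4,\gamma_4,\zeta_2$ are bounded, then $\Delta$ and $\Delta_1$ are $O(n_*^{-1})$.*

Part (i) is slightly stronger than the original, which requires $\gamma_{2+\delta}$ to be bounded.

PROOF. Throughout, $n_*$ is large, and $c,C$ denote positive constants that do not depend on $t$ or on the position in the sequence.

By Proposition 1, $T$ is also a symmetric statistic of $\mathscr X\setminus S$, with kernels $(-1)^kg_k$. Passing to the complement reverses the signs of $\alpha$ and $q-p$, and preserves $G$ and the hypotheses. So we may assume $n=n_*$, and also $\mathbf ET=0$. Put $L=U_1$, $Q=U_2$ and $W=L+Q+K$, where

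- in case (i), $K=0$, $r=2$ and $\theta=\min\{\delta,1\}$;
- in case (ii), $K=U_3$, $r=4$ and $\theta=1$.

The variable $\mathbb D_kU_k=\mathbb D_kg_k(X_1,\dots,X_k)$ is a signed sum of $2^k$ values of $g_k$. Hence (2.2) and Lemma 1 of the Appendix give

$$\|\mathbb D_jQ\|_r\le Cn^{-(1+j)/2},\qquad \|\mathbb D_jK\|_2\le Cn^{-(2+j)/2},\qquad j=0,1,2.\tag{3.3}$$

By Theorem 1, $\mathbf E(T-W)^2$ is $o(n^{-3/2})$ in case (i) and $O(n^{-3})$ in case (ii). Since $\mathbf EL^2=\tau^2\sigma_1^2N/(N-1)=O(1)$, orthogonality gives $\tilde\sigma^2=\tau^2\sigma_1^2+O(n^{-1})$. We may therefore rescale so that $\tau\sigma_1=1$.

Then $\alpha$, $\kappa$ and $\sup_x(1+|x|)|G'(x)|$ are bounded, and so $\Delta\le\Delta_1+O(n^{-1})$. Apply Chebyshev's inequality to $T-W$, at level $\varepsilon n^{-1/2}$ with arbitrary $\varepsilon>0$ in case (i), and at level $n^{-1}$ in case (ii). It shows that we need only bound

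$$\Delta_W=\sup_x|\mathbf P\{W\le x\}-G(x)|.$$

Let $f(t)=\mathbf Ee^{itW}$. Fix any $B\ge1$ in case (i), and put $B=1$ in case (ii). We prove in the Appendix that

$$\int_{|t|\le B\sqrt n}|f(t)-\widehat G(t)|\frac{dt}{|t|}=\begin{cases}o(n^{-1/2})&\text{in case (i)},\\ O(n^{-1})&\text{in case (ii)}.\end{cases}\tag{3.4}$$

Esseen's inequality [Feller (1971), Section XVI.3] states that, for $b>0$,

$$\pi\Delta_W\le\int_{|t|\le b}|f-\widehat G|\frac{dt}{|t|}+\frac{24}{b}\sup|G'|.$$

Taking $b=B\sqrt n$ with $B$ arbitrarily large proves (i).

For (ii) we use a random cutoff. For any $\sigma$-field $\mathscr G$ and any $\mathscr G$-measurable $H>0$,

$$c\,\Delta_W\le\int_{|t|\le\sqrt n}|f-\widehat G|\frac{dt}{|t|}+\int_{|t|>\sqrt n}|\widehat G|\frac{dt}{|t|}+J_1+J_2+J_3,\tag{3.5}$$

where

$$J_1=n\,\mathbf EH^{-2},\qquad J_2=\int_{|t|\le\sqrt n}|\mathbf EH^{-1}e^{itW}|\,dt,$$

$$J_3=\int_{|t|>\sqrt n}\mathbf E\Big[\mathbb I\{|t|\le H\}\,|\mathbf E(e^{itW}\mid\mathscr G)|\Big]\frac{dt}{|t|}.$$

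In case (ii) one can choose $\mathscr G$ and $H$ so that

$$J_1+J_2+J_3=O(n^{-1}).\tag{3.6}$$

Both (3.5) and (3.6) are proved in the Appendix. Together with (3.4) they give (ii). $\square$

## APPENDIX

For a function $Y$ of the ordering, $J\subset\{1,\dots,N\}$ and $l\notin J$, we have

$$\mathbf E(Y\mid X_J,X_l)-\mathbf E(Y\mid X_J)=\frac1{N-|J|}\sum_{k\notin J}\mathbf E(Y-Y^{l,k}\mid X_J,X_l).\tag{A.1}$$

Indeed, given $X_J$ and $X_l=x$, the interchanged ordering is uniform among those with the given $X_J$ and with $x$ in place $k$. Averaging over $k\notin J$ removes the condition on $x$.

**LEMMA 1.** *Let $r\in\{2,4\}$ and $0\le j\le n_*$. If a symmetric statistic $V$ satisfies $\mathbf E(V\mid X_1,\dots,X_j)=0$, then*

$$\|\mathbb D_jV\|_r\le\tfrac r2\sqrt{n_*}\,\|\mathbb D_{j+1}V\|_r .$$

PROOF. First let $j=0$, so that $\mathbf EV=0$. Interchanges within the sample do not affect $V$. By (A.1), its martingale differences are therefore

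$$d_l=\frac{N-n}{N-l+1}\,e_l,\qquad e_l=\mathbf E(V-V^{l,n+1}\mid X_1,\dots,X_l),\qquad 1\le l\le n.$$

Since $\|e_l\|_r\le\|D^1V\|_r$,

$$\sum_l\|d_l\|_r^2\le\sum_{l=1}^n\frac{(N-n)^2}{(N-l)(N-l+1)}\|D^1V\|_r^2=\frac{n(N-n)}N\|D^1V\|_r^2\le n_*\|D^1V\|_r^2.$$

It remains to note that $\|V\|_r^2\le(r/2)^2\sum_l\|d_l\|_r^2$. For $r=2$ this is orthogonality. For $r=4$ it follows by induction, because $\mathbf E(d\mid M)=0$ implies

$$\mathbf E(M+d)^4\le\mathbf EM^4+8\mathbf EM^2d^2+3\mathbf Ed^4\le(\|M\|_4^2+4\|d\|_4^2)^2 .$$

For $j\ge1$, condition on $X_l=a_l$ and $X_l'=b_l$, $l\le j$. Then $\mathbb D_jV$ is a symmetric statistic of a sample of size $n-j$ from the other $N-2j$ units. Its conditional mean is a constant multiple of the unconditional expectation

$$\mathbf E\,V\prod_{l\le j}\big(\mathbb I\{a_l\in S\}-\mathbb I\{b_l\in S\}\big).$$

This vanishes, since $\mathbf EV\,\mathbb I\{A\subset S\}=0$ for $|A|=j$ by hypothesis. If $j<n_*$, apply the case already proved conditionally, and average the $r$th powers. If $j=n_*$, only one sample is possible, so $\mathbb D_jV=0$. $\square$

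**PROOF OF THEOREM 1.** By (2.2), $\mathbf E(R_k\mid X_1,\dots,X_j)=0$ for $j\le k$. Applying Lemma 1 for $j=0,\dots,k$ gives

$$\mathbf ER_k^2\le n_*^{k+1}\,\mathbf E(\mathbb D_{k+1}R_k)^2 .$$

For $k=n_*$ the right side is zero. For $k<n_*$, each summand of $U_1,\dots,U_k$ omits one of $X_1,\dots,X_{k+1}$, so $\mathbb D_{k+1}$ annihilates it. Hence $\mathbb D_{k+1}R_k=\mathbb D_{k+1}T$. $\square$

REMARK. The original proof yields a factor $2^{-k-1}$ beyond the stated bound. To recover it, let $e_l'=e_l^{\,l,n+1}$ in the proof of Lemma 1. Then

$$2\mathbf Ee_l^2=\mathbf E(e_l-e_l')(V-V^{l,n+1}),\qquad \mathbf E(e_l-e_l')^2=2\,\frac{N-l+1}{N-l}\,\mathbf Ee_l^2.$$

By Cauchy–Schwarz, $\mathbf Ee_l^2\le\frac{N-l+1}{2(N-l)}\mathbf E(D^1V)^2$, which halves the bound on $\sum_l\mathbf Ed_l^2$.

From now on we use the setting and normalization of the proof of Theorem 2.

**PROOF OF (3.5).** Fix an even $C^\infty$ function $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$. Put

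$$\Psi(y)=\frac12+\frac1{2\pi}\int\frac{\sin sy}{s}\chi(s)\,ds,\qquad \Gamma(y)=\int(1-|s|)_+^2\cos sy\,ds=\frac{4(y-\sin y)}{y^3}.$$

The derivative $\Psi'$ is an even Schwartz function of integral one, and $\Gamma(y)\ge c/(1+y^2)$. Hence $|\mathbb I\{y\ge0\}-\Psi(y)|\le C\,\Gamma(y)$. Set $y=H(x-W)$ and $s=t/H$. Then $\mathbf P\{W\le x\}$ differs from

$$\frac12+\frac1{2\pi}\int\mathbf E\big[\chi(t/H)\sin t(x-W)\big]\frac{dt}t$$

by at most

$$C\int\mathbf E\big[H^{-1}(1-|t|/H)_+^2\cos t(x-W)\big]\,dt.$$

In both integrals the range $|t|>\sqrt n$ contributes at most $CJ_3$. For $|t|\le\sqrt n$, replace $\chi(t/H)$ and $(1-|t|/H)_+^2$ by $1$. This changes each integrand by at most $C|t|\mathbf EH^{-2}$, at a total cost of $CJ_1$. What remains of the second integral is at most $J_2$. Comparing the first with

$$G(x)=\frac12+\frac1{2\pi}\int\operatorname{Im}\big(e^{itx}\widehat G(-t)\big)\frac{dt}t$$

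gives (3.5). $\square$

Call $t$ *admissible* if $|t|\le B\sqrt n$ in case (i), or $|t|\le n/3$ in case (ii). Constants may now depend on $B$. Write

$$u_j=g_1(X_j),\qquad \xi_j=u_j-u_{n+j},\qquad \rho=\min\{1,t^2/n\}.$$

**LEMMA 2.** *There is $c_0>0$ with the following property. If $t$ is admissible, $|I|\le5$, and $M\subset\{1,\dots,n\}$ satisfies $j,n+j\notin I$ for all $j\in M$, then*

$$\mathbf E\Big(\exp\Big\{-\frac14\sum_{j\in M}\sin^2(t\xi_j/2)\Big\}\Bigm|X_I\Big)\le e^{-c_0|M|\rho}.$$

PROOF. Assume $t\ne0$. Let $x,y$ be independent and uniform on $\mathscr X$, and put $z=\tau(g_1(x)-g_1(y))$. We claim that, for some $c_1\in(0,1]$,

$$\mathbf P\Big\{\sin^2\frac{tz}{2\tau}\ge c_1\rho\Big\}\ge c_1.\tag{A.2}$$

We have $\mathbf Ez^2=2$ and $\mathbf E|z|^3\le C$. Choose a constant $b\ge1$ with $\mathbf Ez^2\mathbb I\{|z|>b\}\le1/2$. Then $\mathbf P\{1\le|z|\le b\}\ge1/(2b^2)$, which proves (A.2) for $|t|\le\tau/b$. For the other admissible $t$, condition (3.1) or (3.2) gives

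$$\mathbf E\sin^2\frac{tz}{2\tau}=\frac{1-|\varphi(t/\tau)|^2}2\ge c,$$

and (A.2) follows because $\sin^2\le1$.

Call the pairs $(x,y)$ counted in (A.2) good; they have $x\ne y$. After at most $c_1N/4$ units are removed, at least $c_1N^2/2$ good pairs remain. Given $X_I$, reveal $\lceil c_1|M|/8\rceil$ of the pairs $(X_j,X_j')$, $j\in M$, one at a time. Each is good with conditional probability at least $c_1/2$. Its factor in the exponential therefore has conditional mean at most

$$1-\tfrac12c_1(1-e^{-c_1\rho/4})\le e^{-c_1^2\rho/16}.$$

The other factors are at most $1$, so $c_0=c_1^3/128$ will do. $\square$

For $j\le n$, let $\epsilon_j=\pm1$ record which of $X_j,X_j'$ has the smaller label. Let $\mathscr G_n$ be generated by the unordered pairs $\{X_j,X_j'\}$, $j\le n$, and by $X_{2n+1},\dots,X_N$. Given $\mathscr G_n$, the signs are independent and symmetric, and they determine the ordering. For $1\le m\le n$ put $\mathscr G_m=\sigma(\mathscr G_n,\epsilon_{m+1},\dots,\epsilon_n)$ and $\mathbf E_m=\mathbf E(\cdot\mid\mathscr G_m)$. Every function $F$ of the ordering has a Walsh expansion on the *$m$-cube*,

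$$F=\sum_{A\subset\{1,\dots,m\}}F_A\prod_{j\in A}\epsilon_j,$$

with $\mathscr G_m$-measurable coefficients. The statistic $U_k$ has degree at most $k$ on every cube. Let $\Lambda(F)$ be the sum of the terms with $|A|\ge2$, and let

$$\eta(F)=\Big(\frac1m\sum_{j\le m}F_{\{j\}}^2\Big)^{1/2}.$$

For $j\le m$, the operator $D^j/2$ retains exactly the terms with $j\in A$. Thus

$$2F_{\{j\}}=\mathbf E_m\epsilon_jD^jF,\qquad \mathbf E\Lambda(F)^2\le\sum_{j<l\le m}\mathbf E(D^jD^lF)^2,\qquad 4\Lambda(Q)=\sum_{j<l\le m}D^jD^lQ.$$

By Jensen's inequality and (3.3),

$$\|\eta(Q)\|_r\le Cn^{-1},\qquad\|\eta(K)\|_2\le Cn^{-3/2},\tag{A.3}$$

$$\|\Lambda(Q)\|_2\le Cmn^{-3/2},\qquad\|\Lambda(Q)\|_r\le Cm^2n^{-3/2},\qquad\|\Lambda(K)\|_2\le Cmn^{-2}.\tag{A.4}$$

**LEMMA 3.** *Let $t$ be admissible. On the $m$-cube, let $Z$ be real of degree at most $1$, and let $P$ be complex of degree at most $4$. With $\Omega=\{t^2\eta(Z)^2\le c_0\rho\}$,*

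$$\mathbf E\,\mathbb I_\Omega\,\big|\mathbf E_mPe^{it(L+Z)}\big|\le4\|P\|_2\,e^{-c_0m\rho/4}.$$

PROOF. The coefficient of $\epsilon_j$ in $L+Z$ is $a_j=\epsilon_j\xi_j/2+Z_{\{j\}}$. Up to a $\mathscr G_m$-measurable factor of modulus one, $e^{it(L+Z)}$ equals $\prod_j(\cos ta_j+i\epsilon_j\sin ta_j)$. Put $s_j=\sin^2ta_j$. By Cauchy–Schwarz and the inequality $\mathbb I\{|A|\le4\}\le2^{4-|A|}$,

$$|\mathbf E_mPe^{it(L+Z)}|^2\le\mathbf E_m|P|^2\sum_{|A|\le4}\prod_{j\in A}s_j\prod_{j\notin A}(1-s_j)\le16\,\mathbf E_m|P|^2\prod_j(1-s_j/2).$$

Since $s_j\ge\frac12\sin^2(t\xi_j/2)-t^2Z_{\{j\}}^2$, on $\Omega$ the last product is at most

$$\exp\Big\{\frac{c_0m\rho}2-\frac14\sum_{j\le m}\sin^2(t\xi_j/2)\Big\}.$$

Take square roots, then apply Cauchy–Schwarz and Lemma 2. $\square$

Write $\psi=e^{itL}$. The case $m=n$, $Z=0$ of Lemma 3 gives

$$|\mathbf EP\psi|\le4\|P\|_2\,e^{-ct^2},\qquad|t|\le\sqrt n.\tag{A.5}$$

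Below, $\omega=n^{-(1+\theta)/2}e^{-ct^2}$ with $0<c\le1/2$. Positive powers of $|t|$ are absorbed into such bounds by decreasing $c$.

**LEMMA 4.** *For $|t|\le\sqrt n$ we have $\mathbf E(1+itQ)\psi=\widehat G(t)+O(|t|\omega)$.*

PROOF. Put $f_0(t)=\mathbf E\psi$. We first derive a formula for integration by parts, and then apply it to $L$ and to $Q$.

Let $|I|\le5$. At least $n-5$ of the pairs $\{j,n+j\}$ avoid $I$. Averaging $\psi$ over their signs produces the factors $\cos(t\xi_j/2)$, so Lemma 2 gives

$$|\mathbf E(\psi\mid X_I)|\le e^{-ct^2}.\tag{A.6}$$

Now fix $I=\{1,2,n+1,n+2\}$ and $Y=\sigma_1+\sum_{l\in I}|u_l|$. Reveal $X_I$ one entry at a time and use (A.1). Each $\psi-\psi^{l,k}$ is $\psi$ times a function of $X_l,X_k$ of modulus at most $|t||u_l-u_k|$. Condition on $X_k$ as well, apply (A.6), and note that the conditional mean of $|u_k|$, $k\neq l$, is at most $2\sigma_1$. This bounds $|\mathbf E(\psi\mid X_I)-f_0|$ by $C|t|Ye^{-ct^2}$. By (A.6) it is also at most $2e^{-ct^2}$, and therefore

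$$|\mathbf E(\psi\mid X_I)-f_0|\le CY^\theta e^{-ct^2}.$$

We have $\mathbb D_k\psi=\psi\prod_{j\le k}(1-e^{-it\xi_j})$ and $|1-e^{-iy}-iy|\le2|y|^{1+\theta}$. Hence, for $k=1,2$ and any function $h$ of $X_I$,

$$\mathbf E(\mathbb D_kh)\psi=\mathbf Eh\,\mathbb D_k\psi=(it)^kf_0\,\mathbf Eh\xi_1\cdots\xi_k+O\big(e^{-ct^2}\,\mathbf E|h\xi_1\cdots\xi_k|Y^\theta\big).\tag{A.7}$$

*The linear part.* Let $h=u_1^2-\sigma_1^2$ and $V=\sum_{j\le n}(u_j^2-\sigma_1^2)$. Given $S$, the units $X_1$ and $X_1'$ are independent and uniform on $S$ and on its complement. Consequently

$$L=\tau^2\mathbf E(\xi_1\mid S),\qquad V=\tau^2\mathbf E(D^1h\mid S),\qquad \frac{\tau^2}2\mathbf E(\xi_1^2\mid S)=1+\frac{q-p}2V+\frac{L^2}N.$$

Put $y=t\xi_1/2$. Interchanging $X_1$ and $X_1'$ fixes $e^{-iy}\psi$ and reverses the signs of $\xi_1$ and $y$. So

$$\mathbf E(\xi_1-it\xi_1^2/2)\psi=i\,\mathbf E\,\xi_1(\sin y-y\cos y)e^{-iy}\psi=O(\omega/n),$$

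by (A.6) and $|\sin y-y\cos y|\le2|y|^{2+\theta}$. It follows that

$$f_0'=i\,\mathbf EL\psi=-t\,\mathbf E\Big(1+\frac{q-p}2V+\frac{L^2}N\Big)\psi+O(\omega).$$

We have $\mathbf Eh\xi_1=\frac N{N-1}\mathbf Eu_1^3$ and $\mathbf E|h\xi_1|Y^\theta\le\mathbf EY^{3+\theta}\le Cn^{-(3+\theta)/2}$. Thus (A.7) gives $\mathbf EV\psi=itf_0\alpha/\tau+O(\omega)$.

Next, $|u_1|\le\sqrt N\sigma_1$ implies $\mathbf Eu_1^4\le CN^{(1-\theta)/2}n^{-2}$. By Lemma 1, $\|L^2\|_2\le CN^{(1-\theta)/4}$, and (A.5) gives $\mathbf EL^2\psi/N=O(\omega)$.

With $a=(q-p)\alpha/\tau$ we have shown that

$$f_0'=-(t+iat^2/2)f_0+O(\omega),\qquad f_0(0)=1.$$

The integrating factor has modulus $e^{t^2/2}$, and $e^{-(t^2-s^2)/2}e^{-cs^2}\le e^{-ct^2}$ for $|s|\le|t|$. Therefore

$$f_0=e^{-t^2/2+a(it)^3/6}+O(|t|\omega)=e^{-t^2/2}\big(1+a(it)^3/6\big)+O(|t|\omega).\tag{A.8}$$

*The quadratic part.* Now let $h=g_2(X_1,X_2)$. By Proposition 1, the sums of $g_2$ over the pairs with two, one and no members in $S$ are $Q$, $-2Q$ and $Q$. Hence $\mathbf E(\mathbb D_2h\mid S)=\lambda Q$, where

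$$\lambda=\frac2{n(n-1)}+\frac4{n(N-n)}+\frac2{(N-n)(N-n-1)}=\frac2{\tau^4}\big(1+O(n^{-1})\big).$$

Furthermore,

$$\mathbf E(\xi_1\xi_2\mid X_1,X_2)=u_1u_2+\frac{(u_1+u_2)^2}{N-2}+\frac{(u_1+u_2)^2+u_1^2+u_2^2-N\sigma_1^2}{(N-2)(N-3)}.$$

Since $h$ is orthogonal to functions of $X_1$ alone or of $X_2$ alone, $\mathbf Eh\xi_1\xi_2=(1+O(N^{-1}))\kappa\tau^{-5}$.

The law of $X_I$ is at most $C$ times that of four independent uniform units, and $2+2\theta\le3+\theta$. Thus

$$\mathbf E|h\xi_1\xi_2|Y^\theta\le\|h\|_2\,\|\xi_1\xi_2Y^\theta\|_2\le Cn^{-(5+\theta)/2}.$$

Now (A.7) and (A.8) yield

$$\mathbf EQ\psi=\frac{\kappa}{2\tau}(it)^2f_0+O(\omega)=\frac\kappa{2\tau}(it)^2e^{-t^2/2}+O(\omega).$$

Multiply by $it$ and add (A.8). $\square$

In the last two proofs we use the Taylor bound, valid for real $y$ and $z$,

$$\big|e^{i(y+z)}-1-i(y+z)+y^2/2\big|\le|y|^3+|yz|+z^2.\tag{A.9}$$

We write $\Lambda=\Lambda(Q)+\Lambda(K)$ and apply Lemma 3 with $Z=Q+K-\Lambda$. Then $L+Z=W-\Lambda$ and $\eta(Z)\le\eta(Q)+\eta(K)$.

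**PROOF OF (3.4).** First let $|t|\le n^{1/6}$. In case (i), (3.3) gives $f=\mathbf E(1+itQ)\psi+O(t^2/n)$. In case (ii), (A.9) and (3.3) give

$$f=\mathbf E(1+itQ)\psi+\mathbf E(itK-t^2Q^2/2)\psi+O\big((t^2+|t|^3)n^{-3/2}\big),$$

and the middle term is $O(|t|\omega)$ by (A.5). By Lemma 4, this range contributes $O(n^{-(1+\theta)/2}+n^{-2/3})$ to the integral in case (i), and $O(n^{-1})$ in case (ii).

For $1\le|t|\le B\sqrt n$ take $m=\lceil n|t|^{-3/2}\rceil$. By (A.3), (A.4) and Markov's inequality,

$$m\rho\ge c\sqrt{|t|},\qquad\|t\Lambda\|_2\le C(n|t|)^{-1/2},\qquad\mathbf P(\Omega^c)\le Cn^{-r/2}.\tag{A.10}$$

On $\Omega$, replace $e^{it\Lambda}$ by $P=1+it\Lambda$ and apply Lemma 3. We obtain

$$|f(t)|\le C\big(n^{-r/2}+(n|t|)^{-1}+e^{-c\sqrt{|t|}}\big).$$

The range $n^{1/6}<|t|\le B\sqrt n$, where $\widehat G$ is exponentially small, therefore contributes $O(n^{-r/2}\log n+n^{-1})$. This suffices in both cases. $\square$

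**PROOF OF (3.6).** Let $w$ have degree at most $4$ on the $n$-cube, and hence on every cube. For $1\le|t|\le\sqrt n$ choose $m$ as in (A.10). Replace $e^{it\Lambda}$ by $1$, discard $\Omega^c$, and apply Lemma 3 with $P=w$. By Cauchy–Schwarz and (A.10),

$$|\mathbf Ewe^{itW}|\le C\|w\|_2\big(n^{-1/2}+e^{-c\sqrt{|t|}}\big).$$

With the trivial bound for $|t|<1$, this gives

$$\int_{|t|\le\sqrt n}|\mathbf Ewe^{itW}|\,dt\le C\|w\|_2.\tag{A.11}$$

Now fix $m=\lceil\log^2n\rceil$ and define

$$\mathscr G=\mathscr G_m,\qquad w=n^{-1}+n\,\eta(Q)^2,\qquad H^{-1}=(3+c_0^{-1/2})\big(w+\eta(K)\big).$$

By (A.3), $\|w\|_2\le C/n$ and $\|\eta(K)\|_2\le Cn^{-3/2}$. Hence $J_1=O(n^{-1})$.

Each coefficient $Q_{\{j\}}=\mathbf E_m\epsilon_jQ$ has degree at most $1$ on the $n$-cube. So (A.11) applies to $w$, and

$$J_2\le C\|w\|_2+C\sqrt n\,\mathbf E\eta(K)=O(n^{-1}).$$

Finally, $H\le n/3$ and $\eta(Q)\le w$. For $\sqrt n<|t|\le n/3$ we thus have $\rho=1$ and $\{|t|\le H\}\subset\Omega$. By (A.4),

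$$\|t\Lambda(Q)\|_4\le Cm^2n^{-1/2},\qquad\|t\Lambda(K)\|_2\le Cmn^{-1}.$$

Replace $e^{it\Lambda}$ by $P=1+it\Lambda-t^2\Lambda(Q)^2/2$, which has degree at most $4$ and satisfies $\|P\|_2\le C$. By (A.9) and Lemma 3,

$$\mathbf E\big[\mathbb I\{|t|\le H\}\,|\mathbf E_me^{itW}|\big]\le C\big(m^6n^{-3/2}+e^{-c_0m/4}\big).$$

Integrating gives $J_3=O(n^{-3/2}\log^{13}n)$, which proves (3.6). $\square$
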